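# Lower bounds for prediction intervals for the individual treatment effect in neural network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the length of prediction intervals for the individual treatment effect that have finite-sample coverage over all one-hidden-layer ReLU networks with $k$ nodes. The trial is randomized, the covariates are $d$-dimensional Gaussian, and the errors are homoskedastic Gaussian with known correlation. The dimension $d$ is large, $k$ is at least a fixed positive power of $d$, and the sample size $n$ is at most a fixed power of $d$. Even if the true regression function is linear, the smallest relative excess over the oracle length has exact order $kd\log n/n$, provided that this quantity is small and $n\ge d^{2+\epsilon}$. If $n=o(kd)$, valid intervals are asymptotically at least as long as the oracle interval for correlation $-1$. Under a standard cryptographic assumption, the same holds for polynomial-time procedures at every polynomial sample size. If the centered endpoints of such a procedure converge to constants, it cannot beat the Bonferroni length.

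## 1 Introduction

A randomized trial reveals only one of the two potential outcomes of each patient. Their difference, the individual treatment effect, is never observed, so a prediction interval for it cannot be calibrated directly. Kivaranovic, Ristl, Posch and Leeb (2020), henceforth KRPL, combine two conformal intervals, one for each arm. A Bonferroni correction gives finite-sample coverage (their Theorem 1). Suppose that the errors are Gaussian with equal variances and non-negative correlation, and that the regression function is estimated consistently. Then the correction can be dropped and the interval shrunk by a factor $\sqrt2$ (their Theorem 3), but coverage is only asymptotic. In their simulations, the shrunken least squares interval is nearly optimal for linear regression functions and undercovers for non-linear ones. A neural network largely repairs the coverage.

One would like an interval that is guaranteed over a class of networks, and that is short whenever a simple model happens to be true. For an observable outcome, conformal prediction provides this (Lei et al., 2018). We show that for the individual treatment effect, a valid procedure has to pay for all the weights of the network even when the truth is linear.

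Later work has widened the scope of these intervals. Lei and Candès (2021) treat observational studies. Bodik, Huang and Yu (2025) allow a general known correlation between the errors, and bound the coverage error in terms of unknown estimation errors. Tao, Zhou and Yang (2026) obtain asymptotic coverage for independent non-Gaussian errors, again assuming consistency. The available lower bounds rest on unrestricted dependence between the potential outcomes (Makarov, 1982; Zhang and Richardson, 2025) or on an unknown propensity score (Tao et al., 2026). To our knowledge, no lower bound above the oracle length was available when the design and the dependence are both known, as they are here.

The idea of hiding dependence in a covariate is due to Shah and Peters (2020) and is also used by Tao et al. (2026). Their hiding functions can be arbitrarily complex. Our main task is to determine how much a network of given size can hide. The number of parameters does not settle this question: in a linear model with standard Gaussian covariates, the explained fraction of variance can be estimated from about $\sqrt d$ observations (Dicker, 2014; Kong and Valiant, 2018). Kong and Valiant ask about richer model classes. We show that the networks considered here admit no such saving.

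Section 2 contains the main results. Theorem 1 is the lower bound, Theorem 2 gives a matching interval with finite-sample coverage, and Theorem 3 treats polynomial-time procedures. Section 3 describes the networks behind Theorem 1, and Section 4 is a discussion. All proofs are in the appendix.

## 2 The length of valid prediction intervals

### 2.1 Notation and definitions

Let $X\sim N(0,I_d)$, and let the treatment $T$ be uniform on $\{-1,1\}$ and independent of $X$. The errors $(e_1,e_{-1})$ are centered bivariate normal and independent of $(X,T)$, with common variance $\sigma^2$ and correlation $\rho$. The outcome and the individual treatment effect are
$$Y=f(X,T)+e_T,\qquad \tau(X)=\tau_f(X)+e_1-e_{-1},$$
where $\tau_f(x)=f(x,1)-f(x,-1)$. The dataset $D_n$ consists of $n$ independent copies of $(X,Y,T)$ and is independent of the new patient. We write $\mathbb P_{f,\sigma,\rho}$ and $\mathbb E_{f,\sigma,\rho}$ for probability and expectation in this model.

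A network with $k$ nodes is a function
$$x\mapsto b_0+\sum_{j=1}^k a_j(\langle w_j,x\rangle+b_j)_+$$
with arbitrary real weights. Let $\mathcal F_k$ be the set of all $f$ for which $f(\cdot,1)$ and $f(\cdot,-1)$ are such networks. Linear models with treatment interactions belong to $\mathcal F_2$.

Throughout, we fix $\alpha\in(0,1/2)$, $\rho\in[0,1)$ and an integer $A\ge2$.

**Definition 1.** A procedure assigns to $(D_n,X)$ a closed interval $\Gamma_{D_n}(X)$, possibly unbounded. It may be randomized and may depend on $k$, $\rho$ and $\alpha$. It is *valid over $\mathcal F_k$* if
$$\mathbb P_{f,\sigma,\rho}\big(\tau(X)\in\Gamma_{D_n}(X)\big)\ge1-\alpha\qquad\text{for all } f\in\mathcal F_k,\ \sigma>0 .$$

Let $z_\beta=\Phi^{-1}(1-\beta)$ and $\omega=(1+\rho)/(1-\rho)$. An oracle that knows $f$ and $\sigma$ needs the length
$$L=2\sigma z_{\alpha/2}\sqrt{2(1-\rho)}=4\sigma z_{\alpha/2}(1+\omega)^{-1/2}.$$
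The oracle length for correlation $-1$ is $4\sigma z_{\alpha/2}$, and the Bonferroni length is $4\sigma z_{\alpha/4}$. For $\rho=0$ and $\alpha=0.1$, the three lengths are $4.65\sigma$, $6.58\sigma$ and $7.84\sigma$. The first two differ by the factor $\sqrt2$ of KRPL.

The lower bounds concern the range
$$k\ge d^{1/A},\qquad n\le d^A. \tag{1}$$
We set
$$\kappa=\begin{cases}kd\log d/n&\text{if } n\ge d^{2+1/A},\\ kd/n&\text{otherwise.}\end{cases}$$

### 2.2 Theoretical results

The first result holds at every regression function that uses at most half of the nodes, including $f=0$.

**Theorem 1.** *There are $c>0$ and $d_0$, depending only on $\alpha,\rho,A$, with the following property. Let $d\ge d_0$, assume (1), and let $\Gamma$ be valid over $\mathcal F_k$. Then, for every $f\in\mathcal F_{\lfloor k/2\rfloor}$ and $\sigma>0$,*
$$\mathbb E_{f,\sigma,\rho}|\Gamma_{D_n}(X)|\ \ge\ 4\sigma z_{\alpha/2}\left\{\big(1+\omega e^{-c\kappa}\big)^{-1/2}-d^{-c}\min(\kappa,1)\right\}.$$

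If $d\to\infty$ and $\kappa\to\infty$, the bound tends to $4\sigma z_{\alpha/2}$. For independent errors, the whole factor $\sqrt2$ is then lost.

For small $\kappa$, least squares gives a converse. Choose $\hat f\in\mathcal F_k$ whose residual sum of squares, denoted by $n\hat\sigma^2$, is at most $1+1/n$ times the infimum over $\mathcal F_k$. For definiteness, take the first such $\hat f$ in an enumeration of the networks with rational weights.

**Theorem 2.** *There is $C$, depending only on $\alpha$ and $\rho$, with the following property. Let $n\ge2$ and $\beta=Ckd\log n/n\le\alpha/2$. Then the interval $\Gamma_{D_n}(X)$ with endpoints*
$$\tau_{\hat f}(X)\pm\hat\sigma\sqrt{2(1-\rho)}\;z_{(\alpha-\beta)/2}$$
*has coverage at least $1-\alpha$ for all $f\in\mathcal F_k$, all $\sigma>0$ and all error correlations in $[\rho,1]$. Moreover, for these $f$ and $\sigma$,*
$$\mathbb E_{f,\sigma,\rho}|\Gamma_{D_n}(X)|\le L\,(1+C'kd\log n/n),$$
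*where $C'$ depends only on $\alpha$ and $\rho$.*

**Corollary 1.** *Assume (1), $n\ge d^{2+1/A}$ and $\beta\le\alpha/2$, and let $d$ be sufficiently large. For every $f\in\mathcal F_{\lfloor k/2\rfloor}$ and $\sigma>0$,*
$$\inf_{\Gamma\text{ valid over }\mathcal F_k}\frac{\mathbb E_{f,\sigma,\rho}|\Gamma_{D_n}(X)|}{L}-1\ \asymp\ \frac{kd\log n}{n},$$
*with constants depending only on $\alpha,\rho,A$.*

The infimum includes procedures tailored to the particular pair $(f,\sigma)$. Such tailoring improves the excess length by at most a constant factor.

Theorem 2 requires a global optimization over networks. To study efficient procedures, we let $d\to\infty$, with $n$ and $k$ depending on $d$. A procedure is *polynomial-time* if its endpoints are computed by randomized Boolean circuits of size polynomial in $d$. Real inputs are rounded to polynomially many binary digits.

**Assumption (CLWE).** Let $w$ be uniform on the unit sphere of $\mathbb R^\ell$. Let $x\sim N(0,I_\ell)$, $\xi\sim N(0,1)$ and $U\sim\mathrm{Unif}[0,1)$ be independent. For every fixed $B>0$, randomized circuits of size polynomial in $\ell$ have advantage $o(1)$ in distinguishing polynomially many samples
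$$\big(x,\ \sqrt\ell\,\langle w,x\rangle+\ell^{-B}\xi \bmod 1\big),$$
drawn independently given a common $w$, from independent samples $(x,U)$.

This is the circuit version of the continuous learning with errors assumption. Bruna, Regev, Song and Tang (2021) support it by a quantum reduction from worst-case lattice problems. Song, Zadik and Bruna (2021) and Li, Zadik and Zampetakis (2024) use it to show that periodic neurons and shallow networks are hard to learn. We adapt their periodic construction.

**Theorem 3.** *Assume CLWE and (1), and let $\Gamma$ be polynomial-time and valid over $\mathcal F_k$. Fix $\sigma>0$, and let $f=f_d$ be linear in each arm, with coefficients bounded by $d^A$. Let $I$ be any subsequential limit in distribution of $(\Gamma_{D_n}(X)-\tau_f(X))/\sigma$ under $\mathbb P_{f,\sigma,\rho}$, with endpoints in $[-\infty,\infty]$. Then*
$$\mathbb P(Z_1-Z_{-1}\in I)\ge1-\alpha \tag{2}$$
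*for every pair $(Z_1,Z_{-1})$ that is independent of $I$ and has standard normal marginals, whatever its joint distribution. Consequently,*
$$\liminf_{d\to\infty}\mathbb E_{f,\sigma,\rho}|\Gamma_{D_n}(X)|\ge4\sigma z_{\alpha/2}.$$
*If $I$ is non-random, then $|I|\ge4z_{\alpha/4}$.*

In the limit, an efficient procedure must therefore protect against every dependence between the errors, although the true dependence is known.

The last bound is attained when $n/d\to\infty$. Apply KRPL's Theorem 1 to split-conformal intervals with an equal split, least squares and absolute residuals, widened by the rounding error. This procedure is valid and polynomial-time. Its fitted values are consistent, so $I=[-2z_{\alpha/4},2z_{\alpha/4}]$.

KRPL's Theorem 2 states that level $\sqrt{1-\alpha}$ in each arm suffices for conditionally independent errors, which would give a shorter limit. That statement is incorrect: its proof applies Jensen's inequality to $(a,b)\mapsto ab$, which is not convex. For a counterexample, take $f=0$, independent errors uniform on $[-1,1]$, and disjoint covariate sets $S_1,S_{-1}$ of probability $\gamma=1-\sqrt{1-\alpha}$. For arm $t$, report $[9,11]$ on $S_t$ and $[-1,1]$ elsewhere. Each arm has coverage $\sqrt{1-\alpha}$, but the combined interval has coverage $1-2\gamma<1-\alpha$.

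## 3 Networks that imitate noise

Theorem 1 rests on the following result. Let $X_i\sim N(0,I_d)$ and $\xi_i\sim N(0,1)$ all be independent.

**Theorem 4.** *There are $c_1>0$ and $d_0$, depending only on $A$, with the following property. Let $d\ge d_0$ and assume (1). Then there are a random network $g$ with at most $k/2$ nodes, independent of the $(X_i,\xi_i)$, and a number*
$$0<\eta\le\exp\{-c_1\min(\kappa,\log d)\},$$
*such that the total variation distance between the laws of*
$$\big(X_i,\ g(X_i)+\sqrt\eta\,\xi_i\big)_{i\le n+1}\qquad\text{and}\qquad(X_i,\xi_i)_{i\le n+1}$$
*is at most $4d^{-1/(10A)}\min(\kappa,\log d)$.*

In particular, if $n=o(kd)$ in the range (1), pure noise cannot be distinguished from a network observed with vanishing noise variance.

We build $g$ by repeatedly replacing a fraction $\theta$ of the remaining noise variance by a step function of a random projection. Each step uses a bounded number of nodes, and is undetectable for $\theta$ of order $d/n$. When $n\ge d^{2+1/A}$, step functions supported on sets of small probability allow $\theta$ of order $d\log d/n$. Theorem 1 then follows by adding a multiple of $g$ to one arm and subtracting it from the other.

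Matching moments along a hidden direction is a familiar device in statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017), also with step functions (Diakonikolas, Kane and Zarifis, 2020). Here the iteration produces the factor $k$ in the sample size, and the small supports produce the logarithm.

## 4 Discussion

In the models studied here, a dependence assumption shortens a valid interval only to the extent that the data can rule out further structure in the residuals. Under the conditions of Corollary 1, this has the same cost at a linear regression function as at a general network. No goodness-of-fit check can avoid the cost, because a procedure that includes the check is still covered by Theorem 1. The lower bounds also apply to any procedure that is valid over a larger model, such as one with heteroskedastic or non-Gaussian errors.

Several limitations remain. For $n<d^{2+1/A}$, the rates in Theorems 1 and 2 differ by a logarithmic factor. We do not claim that $4z_{\alpha/2}$ is the best constant when $\kappa\to\infty$, or for random limits in Theorem 3. The constants are not optimized, so the results give no numerical conclusion for the small networks in KRPL's simulations. Finally, our networks are steep, and classes with small weights may behave differently.

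## Appendix A: Proofs of the results

We first collect three standard facts. Throughout, $Z$ is standard normal.

If a random interval $I$ is independent of $Z$ and $s>0$, then
$$\mathbb P(sZ\in I)\ge1-\gamma\quad\Longrightarrow\quad\mathbb E|I|\ge2sz_{\gamma/2}. \tag{3}$$
Indeed, the conditional coverage is at most $2\Phi(|I|/(2s))-1$, which is concave in $|I|$.

Let $H_j$ be the orthonormal Hermite polynomials. For $0<u<1$, Mehler's formula states that the density of $N(us,1-u^2)$ with respect to $N(0,1)$ is
$$M_u(s,v)=\sum_{j\ge0}u^jH_j(s)H_j(v),\qquad\text{with}\qquad M_u(s,s)=\frac{e^{us^2/(1+u)}}{\sqrt{1-u^2}}. \tag{4}$$

Let $\nu_J$ be the $J$-point Gauss quadrature distribution for $N(0,1)$. Its moments of order less than $2J$ equal those of $Z$. By the quadrature remainder formula, each of its even moments is at most that of $Z$. Since $M_u(s,s)$ is a power series in $s^2$ with non-negative coefficients, $Q\sim\nu_J$ satisfies
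$$\sum_{j\ge0}u^j\,\mathbb EH_j(Q)^2\le\mathbb EM_u(Z,Z)=\frac1{1-u}. \tag{5}$$

### A.1 Proof of Theorem 1

Take $g$ and $\eta$ from Theorem 4, which is proved in Section A.4, and let $\varepsilon$ be the total variation bound given there. Set $a=\sigma(1+\omega\eta)^{-1/2}$. Given pairs $(X_i,V_i)_{i\le n+1}$, draw independent treatments $T_i$ and standard normal variables $\xi_i'$, and define
$$Y_i=f(X_i,T_i)+aT_i\big(V_i+\sqrt{\omega\eta}\,\xi_i'\big)\quad(i\le n),\qquad X=X_{n+1},\qquad \tau=\tau_f(X)+2aV_{n+1}.$$

Suppose first that $V_i=g(X_i)+\sqrt\eta\,\xi_i$. Put
$$\tilde f(x,t)=f(x,t)+atg(x),\qquad \tilde\sigma^2=a^2\eta(1+\omega).$$
Then $\tilde f\in\mathcal F_k$ and $4a^2\eta=2(1-\rho)\tilde\sigma^2$. Conditionally on $g$, the triple $(D_n,X,\tau)$ therefore has the law of $(D_n,X,\tau(X))$ under $\mathbb P_{\tilde f,\tilde\sigma,\rho}$. By validity, $\tau$ is covered with probability at least $1-\alpha$.

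Now suppose that $V_i=\xi_i$. By Theorem 4, $\tau$ is covered with probability at least $1-\alpha-\varepsilon$. Since $a^2(1+\omega\eta)=\sigma^2$, the pair $(D_n,X)$ has its law under $\mathbb P_{f,\sigma,\rho}$. The variable $\tau-\tau_f(X)$ is independent of this pair and has law $N(0,4a^2)$. Hence (3) gives
$$\mathbb E_{f,\sigma,\rho}|\Gamma_{D_n}(X)|\ge4\sigma(1+\omega\eta)^{-1/2}z_{(\alpha+\varepsilon)/2}.$$

We have $z_{(\alpha+\varepsilon)/2}=z_{\alpha/2}-O(\varepsilon)$ and $\varepsilon\le4d^{-1/(10A)}(\log d)\min(\kappa,1)$. Also,
$$(1+\omega\eta)^{-1/2}\ge(1+\omega e^{-c_1\kappa})^{-1/2}-\omega d^{-c_1}\mathbf 1\{\kappa>\log d\}.$$
The claim follows for any fixed $0<c<\min\{c_1,1/(10A)\}$ and all large $d$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

By scaling, we may take $\sigma=1$. We use only the approximate optimality of $\hat f$ and the fact that it belongs to a fixed countable subset of $\mathcal F_k$. Set $r_n=kd\log n/n$ and $\bar d=4k(d+1)+2$. Taking $C\ge10$ ensures that $n>\bar d$. The implied constants below depend only on $\alpha$ and $\rho$, and not on $C$. The first two steps are standard least squares arguments; compare Györfi et al. (2002).

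*Step 1: error on the sample.* By Sauer's lemma, a node has at most $(N+1)^{d+1}$ activation patterns on $N$ points. Once all patterns are fixed, the values of a network are linear in $b_0$ and the products $a_j(w_j,b_j)$. The restrictions of $\mathcal F_{2k}$ to $N$ points therefore lie in a union of at most $(N+1)^{\bar d}$ subspaces of dimension at most $\bar d$. In particular, the infimum of the residual sum of squares is almost surely positive, and $\hat f$ exists.

Let $\mathbf e$ be the vector of observed errors and $S=\|\mathbf e\|^2/n$. Let $W$ be the largest squared norm of the projection of $\mathbf e$ onto one of these subspaces, for the $n$ design points. The moment generating function of the chi-squared distribution at $1/4$ gives
$$\mathbb EW\le4\log\big((n+1)^{\bar d}2^{\bar d/2}\big)=O(nr_n).$$
The vector $\mathbf v$ of values of $\hat f-f\in\mathcal F_{2k}$ lies in one of the subspaces. Hence
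$$S-W/n\le\hat\sigma^2\le(1+1/n)S. \tag{6}$$
The upper bound gives $\|\mathbf v\|^2\le2\sqrt W\|\mathbf v\|+S$. Thus $\|\mathbf v\|^2\le4W+2S$ and $\mathbb E\|\mathbf v\|^2=O(nr_n)$.

*Step 2: error at a new point.* Let $(X_i',T_i')_{i\le n}$ be an independent copy of the design, and put $b(y)=\lfloor n\min(1,y^2)\rfloor/n$. On the $2n$ points, the values of $b\circ v$ are determined by $4n^2$ affine inequalities in the values of $v$. On a space of dimension $\bar d$, these inequalities have at most $(4n^2+1)^{\bar d}$ patterns. As $v$ ranges over $\mathcal F_{2k}$, there are thus at most $M=\{(2n+1)(4n^2+1)\}^{\bar d}$ vectors of values of $b\circ v$.

For $x,y\in[0,1]$, convexity and a check of the four corners show that
$$\tfrac12e^{0.4(x-2y)}+\tfrac12e^{0.4(y-2x)}\le1.$$
Exchange each design point with its copy independently with probability $1/2$. This preserves the joint law. Summing the exponential moments over the $M$ vectors and applying Jensen's inequality gives
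$$\mathbb E\sup_v\sum_{i=1}^n\big\{b(v(X_i',T_i'))-2b(v(X_i,T_i))\big\}\le2.5\log M=O(nr_n),$$
where $v$ ranges over the countably many possible values of $\hat f-f$. Together with Step 1, this yields $\mathbb E\min\{1,(\hat f-f)^2(X,T)\}=O(r_n)$. Therefore $\Delta=\tau_f(X)-\tau_{\hat f}(X)$ satisfies
$$\mathbb E\min(1,\Delta^2)=O(r_n). \tag{7}$$

*Step 3: coverage.* Set $s=\sqrt{2(1-\rho)}$ and $q=z_{(\alpha-\beta)/2}\in[z_{\alpha/2},z_{\alpha/4}]$. Given $(D_n,X)$, the coverage is $\mathbb P(|\Delta+s'Z|\le sq\hat\sigma)$, where $s'\le s$ is the standard deviation of $e_1-e_{-1}$. If $\hat\sigma\ge1/2$ and $|\Delta|\le sq/2$, this is at least
$$\mathbb P(|\Delta+sZ|\le sq\hat\sigma)\ge2\Phi(q\hat\sigma)-1-\Delta^2/s^2 .$$
The last inequality holds because the probability is an even function of $\Delta/s$ whose second derivative is bounded by one.

Fix a smooth non-decreasing function $\chi$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. Let $G(y)=\chi(y)\{2\Phi(q\sqrt{y_+})-1\}$. Then $G$ is non-decreasing, and its first two derivatives are bounded uniformly in $q$. In all cases, the conditional coverage is at least $G(\hat\sigma^2)-O(\min(1,\Delta^2))$. Since $\mathbb ES=1$ and $\operatorname{Var}S=2/n$, (6) and (7) bound the coverage from below by
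$$\mathbb EG(S)-O(r_n)\ge G(1)-O(r_n)=1-\alpha+Cr_n-O(r_n).$$
This is at least $1-\alpha$ if $C$ is large enough.

Finally, the expected length is $2sq\,\mathbb E\hat\sigma\le2sq\sqrt{1+1/n}$, and $q=z_{\alpha/2}+O(\beta)$. This proves Theorem 2.

For Corollary 1, note that $(1+\omega e^{-c\kappa})^{-1/2}-(1+\omega)^{-1/2}$ is at least a constant multiple of $\min(\kappa,1)$. Under the stated conditions, $\kappa\asymp r_n$ and $\kappa\le1$. Theorem 1 then gives the lower bound, and Theorem 2 gives the upper bound. ∎

### A.3 Proof of Theorem 3

Fix a joint law for $(Z_1,Z_{-1})$ and a number $\eta\in(0,1)$. Set $\ell=\lfloor d^{1/A}\rfloor$, $J=\lceil\log^2d\rceil$ and $B=A^2+1$. Let $Q_t$ be the $\Phi(Z_t)$-quantile of $\nu_J$. By the method of moments, $\nu_J$ converges weakly to $N(0,1)$, so $Q_t\to Z_t$ almost surely. Choose step functions $h_1,h_{-1}$ of period one, with a common set of at most $J^2$ jumps per period, such that $(h_1(U),h_{-1}(U))$ has the law of $(Q_1,Q_{-1})$.

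*The test.* Given $n+1$ samples $(x_i,y_i)$ from either distribution in the CLWE assumption, append independent standard normal coordinates to $x_i$ to obtain $X_i\in\mathbb R^d$. Form the potential outcomes
$$f(X_i,t)+\sigma\sqrt{1-\eta}\,h_t(y_i)+e_{i,t},\qquad t\in\{-1,1\},$$
using fresh Gaussian errors with variance $\sigma^2\eta$ and correlation $\rho$. Assign random treatments to the first $n$ patients and run $\Gamma$. Accept if it covers the treatment effect of the last patient.

A circuit of polynomial size reproduces this test with probability $1-o(1)$. Indeed, the $y_i$ and the real inputs of $\Gamma$ have bounded densities, and the last treatment effect has a bounded density given these inputs. Polynomially many additional digits therefore make every rounding and comparison correct with probability $1-o(1)$.

*The structured case.* Suppose that $y_i=\sqrt\ell\langle w,x_i\rangle+\ell^{-B}\xi_i\bmod1$. Restrict $h_t$ to $[-\sqrt\ell\log d,\sqrt\ell\log d]$, and replace each jump by a linear ramp of width $\ell^{-B}$, formed by two nodes. Composing with $\sqrt\ell\langle w,\cdot\rangle$ gives a network $g_t$ with $O(J^2\sqrt\ell\log d)$ nodes. This is at most $k-2$ for large $d$.

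We have $h_t(y_i)=g_t(X_i)$ unless $|\langle w,x_i\rangle|>\log d$, or $|\xi_i|>\log d$, or $\sqrt\ell\langle w,x_i\rangle$ lies within $\ell^{-B}\log d$ of a jump. The fractional part of $\sqrt\ell Z$ has density at most two. The probability of any such exception is thus at most
$$(n+1)\big(4e^{-(\log d)^2/2}+4J^2\ell^{-B}\log d\big)=o(1).$$
Given $w$, the patients therefore coincide, with probability $1-o(1)$, with a sample from a model in Definition 1. The test accepts with probability at least $1-\alpha-o(1)$.

*The uniform case.* By the CLWE assumption, the same bound holds when the $y_i$ are independent and uniform. The residuals $(Y_i-f(X_i,T_i))/\sigma$ are then independent of the design and have the law of $\sqrt{1-\eta}\,Q+\sqrt\eta\,Z$, with $Q\sim\nu_J$ independent of $Z$. By (4), and by (5) with $u=\sqrt{1-\eta}$, the chi-squared divergence of this law from $N(0,1)$ is
$$\sum_{j\ge2J}(1-\eta)^j\{\mathbb EH_j(Q)\}^2\le\frac{(1-\eta)^J}{1-\sqrt{1-\eta}}=o(1/n).$$
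Thus $(D_n,X)$ is within total variation distance $o(1)$ of its law under $\mathbb P_{f,\sigma,\rho}$. The last treatment effect, centered at $\tau_f(X)$ and divided by $\sigma$, is independent of $(D_n,X)$. It converges in distribution to
$$W_\eta=\sqrt{1-\eta}\,(Z_1-Z_{-1})+\sqrt{2\eta(1-\rho)}\,Z,$$
with $Z$ independent of $(Z_1,Z_{-1})$.

The set $\{(l,u,y):l\le y\le u\}$ is closed. The portmanteau theorem gives $\mathbb P(W_\eta\in I)\ge1-\alpha$ for $W_\eta$ independent of $I$. Applying it again as $\eta\to0$ proves (2).

*The length bounds.* Taking $Z_{-1}=-Z_1$ in (2) and using (3) gives $\mathbb E|I|\ge4z_{\alpha/2}$. The space of endpoints is compact, and length is lower semicontinuous on it if an interval with equal infinite endpoints has length zero. This proves the bound on the limit inferior.

Now let $I=[l,u]$ be non-random. We may assume that it is bounded. Taking $Z_1=Z_{-1}$ shows that $l\le0\le u$. We use a coupling of the kind that underlies Makarov's bounds. Put $a=2\Phi(-u/2)$ and $b=2\Phi(l/2)$, and suppose that $a+b>\alpha$. Choose $a'\in(0,a)$ and $b'\in(0,b)$ with $\alpha<a'+b'<1/2$. From a uniform variable $U$, obtain a uniform variable $V$ by translating
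$$(0,b'),\quad(b',1-a'),\quad(1-a',1)\qquad\text{onto}\qquad(1-b',1),\quad(a',1-b'),\quad(0,a'),$$
respectively. Set $Z_1=\Phi^{-1}(U)$ and $Z_{-1}=\Phi^{-1}(V)$.

On $\{U>1-a'\}$, the convexity of $\gamma\mapsto z_\gamma$ on $(0,1/2)$ gives
$$Z_1-Z_{-1}=z_{1-U}+z_V\ge2z_{a'/2}>u.$$
Similarly, $Z_1-Z_{-1}<l$ on $\{U<b'\}$. This contradicts (2). Since $\Phi$ is convex on the negative half-line, we conclude that $\alpha\ge a+b\ge4\Phi(-(u-l)/4)$. Hence $u-l\ge4z_{\alpha/4}$. ∎

### A.4 Proof of Theorem 4

The proof uses two lemmas.

**Lemma 1.** *Let $\nu$ be a distribution with $J$ atoms and let $p\ge1$. There is a step function $h$ with at most $Jp$ jumps such that $h(Z)\sim\nu$ and every function of $h(Z)$ is uncorrelated with every polynomial in $Z$ of degree less than $p$.*

*Proof.* Let $E$ be a finite union of intervals with positive probability, and let $\pi\in(0,1)$. Put $\varrho(y)=y(\mathbf 1\{y>0\}-\pi)$. Over polynomials $q$ of degree less than $p$, minimize
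$$\mathbb E\big[\mathbf 1_E(Z)\,\varrho(Z^p-q(Z))\big].$$
The objective is continuous and coercive, so a minimizer $q$ exists. The objective is differentiable because $Z^p\ne q(Z)$ almost surely. For $E'=E\cap\{z:z^p>q(z)\}$, the first-order conditions read
$$\mathbb E[\mathbf 1_{E'}(Z)Z^j]=\pi\,\mathbb E[\mathbf 1_E(Z)Z^j],\qquad0\le j<p.$$
The same holds for $E\setminus E'$ with $1-\pi$, and the split creates at most $p$ new endpoints. Start with $E=\mathbb R$ and split off one level set of $h$ at a time. ∎

Set $p=4A+4$ and $K=4A^2p$. Let $P_0$ be the law of $(X_i,\xi_i)_{i\le n+1}$.

**Lemma 2.** *Assume (1), and let $d$ be sufficiently large in terms of $A$. There are a step function $h$ with at most $K$ jumps and a number $\theta\in(0,1/2)$ with*
$$\min\{\kappa/(128A),\log d\}\le k\theta\le\kappa \tag{8}$$
*such that the following holds. If $w$ is independent of the $(X_i,\xi_i)$ and uniform on the unit sphere, then the law of*
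$$\big(X_i,\ \sqrt\theta\,h(\langle w,X_i\rangle)+\sqrt{1-\theta}\,\xi_i\big)_{i\le n+1}$$
*is within total variation distance $\theta d^{-1/(10A)}$ of $P_0$.*

*Proof.* It suffices to prove the distance bound for some number $N\ge n+1$ of observations. We take $h$ from Lemma 1, with $\nu$ chosen below. Let $r$ be the inner product of two independent copies of $w$. By (4), the chi-squared divergence between the two laws satisfies
$$1+\chi^2=\mathbb E(1+R(r))^N\le\mathbb Ee^{NR(r)},\qquad R(r)=\sum_{j\ge1}\theta^j\,\mathbb E_r\big[H_j(h(Z))H_j(h(Z'))\big].$$
Here $(Z,Z')$ is a standard normal pair with correlation $r$ under $\mathbb E_r$.

Write $m_j=\mathbb EH_j(h(Z))^2$. By Lemma 1, the Hermite coefficients of $H_j\circ h$ of orders $1,\dots,p-1$ vanish. Since $p$ is even,
$$\mathbb E_r\big[H_j(h(Z))H_j(h(Z'))\big]\le r^pm_j+\{\mathbb EH_j(h(Z))\}^2. \tag{9}$$
The even moments of $\sqrt d\,r$ are at most those of $Z$, so
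$$\mathbb Ee^{dr^p/4}-1\le\frac d4\,\mathbb E\big[r^pe^{dr^2/4}\big]\le\frac{d^{1-p/2}}4\,\mathbb E\big[Z^pe^{Z^2/4}\big]=O(d^{-2A-1}). \tag{10}$$

We will choose $\theta\ge d^{-A}$ and show that
$$\mathbb Ee^{NR(r)}\le e^\zeta\big(\mathbb Ee^{dr^p/4}+e^{-d}\big),\qquad\text{where }\zeta=\theta^2d^{-1/(5A)}. \tag{11}$$
For large $d$, (10) and (11) give $\chi^2\le4\zeta$. The lemma follows because the total variation distance is at most $\sqrt{\chi^2}/2$.

*Case 1: $n<d^{2+1/A}$.* Take $\nu=\nu_J$ with $J=4A^2$, and set
$$N=\max\{n+1,\lceil d^{1+1/(2A)}\rceil\},\qquad\theta=\frac d{8N}.$$
For large $d$, we have $N\le2d^A$, $\theta\ge d^{-A}$ and $2\theta\le d^{-1/(2A)}$. Also $\min\{\kappa,d^{1/(2A)}\}/16\le k\theta\le\kappa$, which gives (8).

By (5), $\sum_{j\ge1}2^{-j}m_j\le1$. The last term of (9) vanishes for $1\le j<2J$ and is always at most $m_j$. Consequently,
$$NR(r)\le2N\theta r^p+N(2\theta)^{2J}\le dr^p/4+2d^{-3A}\le dr^p/4+\zeta,$$
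which proves (11).

*Case 2: $n\ge d^{2+1/A}$.* Set
$$N=n+1,\qquad\delta=d^{-1/(4A)},\qquad\lambda=\log(1/\delta),\qquad\theta=\frac{d\lambda}{16N}.$$
Then (8) holds. For large $d$, we also have $d^{-A}\le\theta\le\delta$ and
$$2N\theta^2/\delta^3\le\lambda^2d^{-1/(4A)}\le d^{-1/(5A)}. \tag{12}$$

Let $\nu$ put mass $\delta/2$ at each of $\pm\delta^{-1/2}$ and the remaining mass at zero. Its first three moments agree with those of $Z$. By (4), for large $d$,
$$\sum_{j\ge1}\delta^jm_j\le\frac{1-\delta+e\delta}{\sqrt{1-\delta^2}}-1\le2\delta .$$
Put $\Psi(r)=\mathbb E_r[h(Z)h(Z')]$. Applying (9) for $j\ge2$, and then (12), gives
$$NR(r)\le N\theta\Psi(r)+\frac{2N\theta^2}{\delta}r^p+\frac{2N\theta^4}{\delta^3}\le\frac{d\lambda}{16}\Psi(r)+r^p+\zeta. \tag{13}$$

We now show that $\Psi$ is small unless $|r|$ is close to one. Let $E=\{h\ne0\}$ and $r_0=(1-\sqrt\delta)^{1/2}$. Lemma 1 gives $\mathbb E[Z^2\mathbf 1_E(Z)]=\delta$, so
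$$\mathbb P(Z\in E,\ Z^2>\lambda)\le\delta/\lambda .$$
The set $E\cap[-\sqrt\lambda,\sqrt\lambda]$ has Lebesgue measure at most $\delta\sqrt{2\pi}e^{\lambda/2}=\sqrt{2\pi\delta}$. At correlation $r_0$, the conditional density of $Z'$ given $Z$ is at most $(2\pi)^{-1/2}\delta^{-1/4}$. Therefore
$$\Psi(r_0)\le\delta^{-1}\mathbb P_{r_0}(Z\in E,\ Z'\in E)\le1/\lambda+\delta^{1/4}.$$

The Hermite expansion of $h$ shows that $\Psi$ is a power series with non-negative coefficients and no terms of degree less than $p$. For $|r|\le r_0$ and large $d$, it follows that
$$\Psi(r)\le(r/r_0)^p\,\Psi(r_0)\le3r^p/\lambda .$$
In this range, (13) gives $NR(r)\le dr^p/4+\zeta$.

For $|r|>r_0$, we use $\Psi\le1$. The variable $1-r^2$ has the $\mathrm{Beta}((d-1)/2,1/2)$ distribution. Its distribution function $F$ satisfies $F(x)\le x^{(d-1)/2}$, because $F(x)/x^{(d-1)/2}$ is increasing. This range therefore contributes at most
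$$\exp\{d\lambda/16+1+\zeta-(d-1)\lambda/4\}\le e^{\zeta-d}$$
to $\mathbb Ee^{NR(r)}$ for large $d$. This proves (11). ∎

*Proof of Theorem 4.* Take $h$ and $\theta$ from Lemma 2. Let $\mathcal K$ be the Markov kernel that draws a fresh uniform direction $w$ and maps $(x_i,v_i)_{i\le n+1}$ to
$$\big(x_i,\ \sqrt\theta\,h(\langle w,x_i\rangle)+\sqrt{1-\theta}\,v_i\big)_{i\le n+1}.$$
Markov kernels do not increase total variation distance. By Lemma 2 and the triangle inequality,
$$\mathrm{TV}(P_0\mathcal K^m,P_0)\le m\,\mathrm{TV}(P_0\mathcal K,P_0)\le m\theta d^{-1/(10A)}.$$
Moreover, $P_0\mathcal K^m$ is the law of $(X_i,g_0(X_i)+\sqrt\eta\,\xi_i)_{i\le n+1}$, where
$$\eta=(1-\theta)^m,\qquad g_0(x)=\sum_{j=1}^m\sqrt{\theta(1-\theta)^{m-j}}\;h(\langle w_j,x\rangle),$$
and the $w_j$ are independent uniform directions.

Choose $m=\min\{\lfloor k/(4K)\rfloor,\lceil(\log d)/\theta\rceil\}$. By (8), for large $d$ and $c_1=1/(1024AK)$,
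$$c_1\min(\kappa,\log d)\le m\theta\le2\min(\kappa,\log d).$$
Since $\eta\le e^{-m\theta}$, the bound on $\eta$ follows.

Finally, replace each jump of $h$ by a linear ramp formed by two nodes. This turns $g_0$ into a network $g$ with at most $2Km\le k/2$ nodes. If the ramps are narrow enough, the probability that $g(X_i)\ne g_0(X_i)$ for some $i\le n+1$ is at most $m\theta d^{-1/(10A)}$. The total variation distance in the theorem is then at most
$$2m\theta d^{-1/(10A)}\le4d^{-1/(10A)}\min(\kappa,\log d). \qquad ∎$$
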